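\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[onehalfspacing]{setspace}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\supp}{\mathrm{Supp}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of the One-Round Bound for\\ Iterated Elimination of Mixed Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Echenique and Friedenberg proved that, if iterated strict dominance on pure strategies stops after $M$ rounds, then iterated strict dominance on mixed strategies stops after $M$ or $M+1$ rounds. Their theorem covers games with finitely many players, compact metric strategy sets, and continuous payoffs. This note gives a short proof under the same assumptions. The proof is a single induction, whose step consists of one maximization and one transfer of probability mass. It uses no measurable selection, minimax, or fixed-point theorem.
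\end{abstract}

\section{Introduction}

Iterated strict dominance can be applied to a game's pure strategies or to its mixed strategies. The two procedures need not stop together, because mixing over undominated strategies can produce a dominated strategy. How large can the gap be? \citet{ef2026} give the answer for compact and continuous games: When the pure procedure terminates at round $M$, the mixed procedure terminates at round $M$ or round $M+1$.\footnote{For finite games there are earlier informal statements. \citet[Section 2.1]{ft1991} discuss why the deletion of mixed strategies can be postponed to the end. \citet[footnote 9]{viossat2011} observes, without proof, that the mixed procedure reduces to the pure procedure followed by a single round on mixed strategies.}

The heart of the matter is to show that a surviving mixed strategy puts no weight on eliminated pure strategies. There are two obstacles. First, a mixture that does put weight on them must be improved upon, even though there may be uncountably many of them, each with its own dominator. \citeauthor{ef2026} choose the dominators measurably, by the Kuratowski--Ryall-Nardzewski Theorem, and integrate the resulting kernel. (See their Lemma 4 and Proposition $1^*$.) Second, the improvement counts only if it has itself survived. They obtain a surviving improvement from a second induction, which maximizes over the surviving mixtures of each earlier round. That, in turn, calls for an inductive proof that those sets are compact. (See their Lemmas 5 and 2.)

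This note proves the theorem, in the same generality, without these constructions. (See Theorem \ref{thm:main}.) For the first obstacle, we fix the dominator instead of the dominated strategy. The pure strategies beaten by one fixed mixture form an open set. A surviving strategy gives that set probability zero, since otherwise it could be improved by moving the mass to the fixed mixture. A union of open null sets is null, so nothing has to be selected. For the second obstacle, we maximize once, over \emph{all} mixed strategies. Nothing beats the maximizer, so no earlier round can have removed it. No topological property of the sets of surviving mixtures is needed. Nor do we use the duality between dominance and best replies \citep{pearce1984,zimper2005}.

Several ingredients are borrowed. The inclusions carried through the induction come from Proposition $1^*$ of \citet{ef2026}, and they maximize a worst-case gain in proving their Lemma 5. That dominated strategies have undominated dominators in compact and continuous games is known from \citet{ds2002}. Allowing dominators from the original strategy set is also a familiar device. (See \citealp{mr1990}, \citealp{cll2007}, and \citealp{apt2007}; \citealp[Lemma 4.6]{waz2009}, use a maximal dominator in finite games much as we do.) The transfer of mass is the textbook argument for finite games, applied to an open set in place of a point. The contribution here is to combine these so that the selection argument and the auxiliary inductions disappear.

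The argument also recovers, in a few lines, the round-for-round equivalence of the mixed procedure with the grandfather and support procedures of \citeauthor{ef2026}. (See Proposition \ref{pro:variants}.)

\section{\label{sec:setup}Setup and definitions}

For a non-empty compact metric space $\Omega$, let $\Delta(\Omega)$ be the space of Borel probability measures with the weak topology. This space is compact and metrizable \citep[Theorem 15.11]{ab2006}, and the map from $\omega$ to the point mass $\delta_{\omega}$ is continuous. For Borel $E \subseteq \Omega$, put
\[
	\delta(E)=\{\delta_{\omega} : \omega \in E\} \qquad \text{and} \qquad \Delta(E)=\{\mu \in \Delta(\Omega) : \mu(E)=1\}.
\]
Because $\Omega$ has a countable base, any union of open $\mu$-null sets is $\mu$-null.

\paragraph{Game} There are finitely many players. Player $i$ has a non-empty compact metric space $S_i$ of pure strategies and a continuous payoff function $u_i:\prod_j S_j \to \mathbb{R}$. Such a game is called \textbf{compact and continuous}. The subscript $-i$ indicates a product over $i$'s opponents, and the absence of a subscript indicates a product over all players. Payoffs from mixed strategies are expectations under the product measure. In particular, $u_i$ is continuous on $\Delta(S_i)\times S_{-i}$.\footnote{If $(\sigma_i^n,s_{-i}^n)\to(\sigma_i,s_{-i})$, then $u_i(\cdot,s_{-i}^n)\to u_i(\cdot,s_{-i})$ uniformly, by uniform continuity, and $u_i(\sigma_i^n,s_{-i})\to u_i(\sigma_i,s_{-i})$, by weak convergence.}

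\paragraph{Iterated Elimination} In both procedures, a dominator must be built from what remains at the current round.

\begin{definition}
The \textbf{pure procedure} starts from $S_i^0=S_i$. It obtains $S_i^{m+1}$ by deleting from $S_i^m$ each $s_i$ for which some $\rho_i\in\Delta(S_i^m)$ satisfies
\[
	u_i(\rho_i,s_{-i})>u_i(s_i,s_{-i}) \qquad \text{for all } s_{-i}\in S_{-i}^m.
\]
\end{definition}

\begin{definition}
The \textbf{mixed procedure} starts from $\Sigma_i^0=\Delta(S_i)$. It obtains $\Sigma_i^{m+1}$ by deleting from $\Sigma_i^m$ each $\sigma_i$ for which some $\rho_i\in\Sigma_i^m$ satisfies
\[
	u_i(\rho_i,\sigma_{-i})>u_i(\sigma_i,\sigma_{-i}) \qquad \text{for all } \sigma_{-i}\in \Sigma_{-i}^m.
\]
\end{definition}

\noindent The induction below shows that all these sets are non-empty and that each $S_i^m$ is closed, so every round is well defined.

\paragraph{Termination} The pure procedure \textbf{terminates at} $M$ if $M$ is the least non-negative integer with $S^m=S^M$ for all $m\geq M$. Termination of the mixed procedure is defined in the same way, using the sets $\Sigma^m$.

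\section{Motivating example}

A game of a standard kind shows where the extra round comes from. Player 1 chooses the row and Player 2 chooses the column.
\[
\begin{array}{c|c|c|}
\multicolumn{1}{c}{} & \multicolumn{1}{c}{L} & \multicolumn{1}{c}{R}\\ \cline{2-3}
T & 3,0 & 0,0\\ \cline{2-3}
C & 2,0 & 2,0\\ \cline{2-3}
B & 0,0 & 3,0\\ \cline{2-3}
\end{array}
\]
Player 2 is always indifferent and so never loses a strategy. Every mixture of $T$ and $C$ is a best reply to $\frac23\delta_L+\frac13\delta_R$, and every mixture of $C$ and $B$ is a best reply to $\frac13\delta_L+\frac23\delta_R$. None of these is ever deleted, and the pure procedure terminates at $0$.

Any other $\sigma_1$ has $\varepsilon=\min\{\sigma_1(T),\sigma_1(B)\}>0$. Moving probability $\varepsilon$ from each of $T$ and $B$ to $C$ raises the payoff by $\varepsilon$ in both columns. Hence
\[
	\Sigma_1^m=\{\sigma_1:\sigma_1(T)\sigma_1(B)=0\} \qquad \text{for all } m\geq 1,
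\]
and the mixed procedure terminates at $1$.

Two features of the example guide the proof. The set $\Sigma_1^1$ is not convex, so moving mass among surviving strategies can produce a strategy that has already been deleted. This is why a maximization will be needed. On the other hand, $\Sigma_1^1$ lies between $\delta(S_1^1)$ and $\Delta(S_1^1)$. So, whatever Player 2's payoffs, a strict improvement against all of $\Sigma_1^1$ is the same thing as a strict improvement against all of $S_1^1$. This is why deleting the additional mixtures sets off no further deletions.

\section{Main result}

\begin{theorem}[\citealp{ef2026}]\label{thm:main}
Suppose that, in a compact and continuous game, the pure procedure terminates at $M$. Then the mixed procedure terminates at some $N\in\{M,M+1\}$.
\end{theorem}

\begin{remark}
Both values occur: $N=M+1$ in the example, and $N=M$ when payoffs are constant. Also, by \eqref{eq:recover} below, termination of the mixed procedure implies termination of the pure procedure.
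\end{remark}

From here on, fix a compact and continuous game.

\subsection{An auxiliary relation}

\begin{definition}
For $\rho_i,\sigma_i\in\Delta(S_i)$, write $\rho_i\succ_m\sigma_i$ if
\[
	u_i(\rho_i,s_{-i})>u_i(\sigma_i,s_{-i}) \qquad \text{for all } s_{-i}\in S_{-i}^m.
\]
Call $\sigma_i$ \textbf{$m$-maximal} if no $\rho_i\in\Delta(S_i)$ satisfies $\rho_i\succ_m\sigma_i$.
\end{definition}

\noindent Neither $\rho_i$ nor $\sigma_i$ is required to have survived any round. Thus, the set of $m$-maximal strategies depends on $m$ only through $S_{-i}^m$.

\begin{proposition}\label{pro:key}
For every $m\geq 0$ and every player $i$,
\begin{enumerate}[label=(\roman*)]
	\item\label{between} $S_i^m$ is non-empty and closed, and $\delta(S_i^m)\subseteq\Sigma_i^m\subseteq\Delta(S_i^m)$; and
	\item\label{maximal} $\Sigma_i^{m+1}$ is the set of $m$-maximal strategies of player $i$.
\end{enumerate}
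\end{proposition}

\subsection{Termination}

Part \ref{maximal} gives the upper bound in the theorem, and part \ref{between} gives the lower bound.

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $m\geq M$ we have $S^m=S^M$ and so, by part \ref{maximal}, $\Sigma^{m+1}=\Sigma^{M+1}$. Hence the mixed procedure terminates at some $N\leq M+1$. By part \ref{between},
\begin{equation}\label{eq:recover}
	S_i^m=\{s_i\in S_i:\delta_{s_i}\in\Sigma_i^m\} \qquad \text{for all $i$ and $m$}.
\end{equation}
So $S^m=S^N$ for all $m\geq N$, which gives $M\leq N$.
\end{proof}

\subsection{Proof of the characterization}

\begin{proof}[Proof of Proposition \ref{pro:key}]
Part \ref{between} is clear for $m=0$. Assume that it holds at $m$ for all players. We derive part \ref{maximal} at $m$ and then part \ref{between} at $m+1$.

Fix $i$. The two inclusions for $i$'s opponents give
\begin{equation}\label{eq:same}
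	\rho_i\succ_m\sigma_i \quad\Longleftrightarrow\quad u_i(\rho_i,\sigma_{-i})>u_i(\sigma_i,\sigma_{-i}) \ \text{ for all } \sigma_{-i}\in\Sigma_{-i}^m.
\end{equation}
(From left to right, integrate over $S_{-i}^m$. From right to left, take point masses.) Since $S_{-i}^m$ is non-empty and compact, we can define the worst-case gain
\[
	v(\rho_i,\sigma_i)=\min_{s_{-i}\in S_{-i}^m}\big[u_i(\rho_i,s_{-i})-u_i(\sigma_i,s_{-i})\big].
\]
It is positive exactly when $\rho_i\succ_m\sigma_i$. It is continuous because $u_i$ is uniformly continuous on the compact space $\Delta(S_i)\times S_{-i}$.

\medskip
\noindent\emph{Part \ref{maximal} at $m$.} By \eqref{eq:same}, no mixture does strictly better than an $m$-maximal strategy on all of $\Sigma_{-i}^m$. The same is then true on each $\Sigma_{-i}^k\supseteq\Sigma_{-i}^m$ with $k\leq m$. So an $m$-maximal strategy is deleted in none of the first $m+1$ rounds, i.e., it belongs to $\Sigma_i^{m+1}$.

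Now take any $\sigma_i\in\Delta(S_i)$, and let $\rho_i$ maximize $v(\cdot,\sigma_i)$ over $\Delta(S_i)$. Then $\rho_i$ is $m$-maximal, since $\mu_i\succ_m\rho_i$ would give
\[
	v(\mu_i,\sigma_i)\geq v(\mu_i,\rho_i)+v(\rho_i,\sigma_i)>v(\rho_i,\sigma_i).
\]
Thus, $\rho_i\in\Sigma_i^{m+1}\subseteq\Sigma_i^m$; in particular, $\Sigma_i^{m+1}\neq\emptyset$. If $\sigma_i$ is not $m$-maximal, the maximum is positive. In that case $\rho_i\succ_m\sigma_i$ and, by \eqref{eq:same}, $\sigma_i\notin\Sigma_i^{m+1}$.

\medskip
\noindent\emph{Part \ref{between} at $m+1$.} If $s_i\in S_i^{m+1}$, then $\delta_{s_i}\in\Sigma_i^m$, and no $\rho_i$ in $\Delta(S_i^m)\supseteq\Sigma_i^m$ satisfies $\rho_i\succ_m\delta_{s_i}$. By \eqref{eq:same}, $\delta_{s_i}\in\Sigma_i^{m+1}$. This is the first inclusion.

Each set $D(\rho_i)=\{s_i\in S_i: v(\rho_i,\delta_{s_i})>0\}$ is open and, by the definition of the pure procedure,
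\begin{equation}\label{eq:cover}
	S_i^{m+1}=S_i^m\setminus\bigcup_{\rho_i\in\Delta(S_i^m)}D(\rho_i).
\end{equation}
So $S_i^{m+1}$ is closed.

Finally, fix $\sigma_i\in\Sigma_i^{m+1}$ and one of the sets $D=D(\rho_i)$. Move the mass on $D$ to $\rho_i$; that is, define $\nu_i\in\Delta(S_i)$ by $\nu_i(E)=\sigma_i(E\setminus D)+\sigma_i(D)\rho_i(E)$. For each $s_{-i}\in S_{-i}^m$,
\[
	u_i(\nu_i,s_{-i})-u_i(\sigma_i,s_{-i})=\int_D\big[u_i(\rho_i,s_{-i})-u_i(s_i,s_{-i})\big]\,d\sigma_i(s_i),
\]
and the integrand is strictly positive on $D$. If $\sigma_i(D)>0$, then $\nu_i\succ_m\sigma_i$, contrary to part \ref{maximal}. So every open set $D(\rho_i)$ is $\sigma_i$-null, and hence so is their union. Since $\sigma_i(S_i^m)=1$, \eqref{eq:cover} gives $\sigma_i(S_i^{m+1})=1$. This is the second inclusion. As $\Sigma_i^{m+1}\neq\emptyset$, it also shows that $S_i^{m+1}\neq\emptyset$.
\end{proof}

\section{Grandfather and support dominance}

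\citet{ef2026} define two further procedures, which test mixtures only against pure strategies of the opponents. Neither was needed above, but Proposition \ref{pro:key} identifies both.

\begin{definition}
The \textbf{grandfather procedure} starts from $\hat\Sigma_i^0=\Delta(S_i)$. It obtains $\hat\Sigma_i^{m+1}$ by deleting from $\hat\Sigma_i^m$ each $\sigma_i\in\Delta(S_i^m)$ for which some $\rho_i\in\Delta(S_i^m)$ satisfies $\rho_i\succ_m\sigma_i$.
\end{definition}

Given sets $\Xi_j\subseteq\Delta(S_j)$, let $\supp(\Xi_{-i})$ consist of the profiles $s_{-i}$ such that, for every $j\neq i$, some $\sigma_j\in\Xi_j$ has $\sigma_j(\{s_j\})>0$.

\begin{definition}
The \textbf{support procedure} starts from $\tilde\Sigma_i^0=\Delta(S_i)$. It obtains $\tilde\Sigma_i^{m+1}$ by deleting from $\tilde\Sigma_i^m$ each $\sigma_i$ for which some $\rho_i\in\tilde\Sigma_i^m$ satisfies
\[
	u_i(\rho_i,s_{-i})>u_i(\sigma_i,s_{-i}) \qquad \text{for all } s_{-i}\in\supp(\tilde\Sigma_{-i}^m).
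\]
\end{definition}

\begin{proposition}[\citealp{ef2026}]\label{pro:variants}
In a compact and continuous game, $\hat\Sigma^m=\tilde\Sigma^m=\Sigma^m$ for every $m\geq0$.
\end{proposition}

\begin{proof}
The three sets agree at $0$; suppose they agree at $m$. Proposition \ref{pro:key}\ref{between} gives $\supp(\Sigma_{-i}^m)=S_{-i}^m$. So, by \eqref{eq:same}, the support and mixed procedures delete the same strategies in the next round. Since $\Sigma_i^m\subseteq\Delta(S_i^m)$, \eqref{eq:same} also shows that the grandfather procedure deletes whatever the mixed procedure deletes. It deletes no $m$-maximal strategy and so, by Proposition \ref{pro:key}\ref{maximal}, it deletes nothing else.
\end{proof}

\end{document}
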